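# ON MULTIFUNCTIONS THAT ARE MONOTONE OR ANTIMONOTONE ON EACH LINE, WITH AN APPLICATION TO MINTY EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Call a multifunction from a Banach space to its dual *linewise monotone* if it is monotone or antimonotone on each line, the choice depending on the line. The stationary Navier–Stokes operator has this property, as does every quadratic map whose leading part satisfies $\langle B(x,x),x\rangle=0$. We prove a converse. Suppose that a linewise monotone multifunction has nonempty values everywhere, and that near one point it is a $C^1$ map whose symmetrized derivative is indefinite of rank at least three. Then it equals such a quadratic map outside two explicit closed convex sets. It is monotone on one of these sets and antimonotone on the other. For continuous maps this description is also sufficient, and it determines the Minty equilibria. The result fails in rank two, and it fails on a half-space.

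*Key words and phrases:* Generalized monotone multifunction, Restriction to lines, Rigidity, Navier–Stokes operator, Minty variational inequality.

*Mathematics Subject Classification.* 47H04, 47H05, 26B25, 49J40.

## 1. INTRODUCTION

Hassouni and Jaddar [4] describe the minimizers of generalized convex functions by Minty variational inequalities. In the proof of their Proposition 4.3 they follow [3] and study a multifunction $T$ through its traces
$$T_{x,d}(s)=\langle T(x+sd),d\rangle .$$
The monotonicity notions of [4] give all traces the same orientation. We ask what remains when each line may choose its own: *which multifunctions have only monotone traces, some nondecreasing and some nonincreasing?* For a single-valued map $F$, the condition says that on each line through any point $\bar x$, this point is a Minty equilibrium of $F-F(\bar x)$ or of its opposite.

Besides monotone maps and their opposites, there is an algebraic source of examples. If the leading part of a quadratic map satisfies $\langle B(x,x),x\rangle=0$, then all its traces are affine. This is the case for Euler's rigid body field and for the stationary Navier–Stokes operator [8].

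We show that this structure is forced under a local nondegeneracy condition. Let $T$ have nonempty values and monotone traces. Assume that near one point it is $C^1$, with an indefinite symmetrized derivative of rank at least three. Then $T$ agrees with one such quadratic map wherever the symmetrized derivative of that map is indefinite. Neither continuity nor single-valuedness is assumed away from the given point. The rank two case allows arbitrary monotone functions of one variable, and we do not classify it.

The closest earlier results that we know are of two kinds. Bianchi, Hadjisavvas and Schaible [1] proved that if $F$ and $-F$ are both pseudomonotone on $\mathbb R^n$, then $F$ is a positive function times an affine map with skew linear part. There both orientations hold on every line. For gradients, our question concerns graphs without inflections, and belongs with the theorems of Marchaud [6] and Bisztriczky [2] relating hypersurfaces of order two to convex surfaces and quadrics. A general multifunction has no such hypersurface, and the term $B$ disappears in the gradient case. We use instead the lines on which the trace is constant. They form a line complex in the classical sense [5], and our proof follows the classical distinction between its singular and nonsingular lines.

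Section 2 fixes the notation. Section 3 contains the main argument, which takes place in dimension three. In Section 4 we prove the theorem in Banach spaces, test its hypotheses, and apply it to Minty equilibria.

## 2. PRELIMINARIES

Let $X$ be a real Banach space and $T$ a multifunction from $X$ to $X^*$. A trace is *nondecreasing* if, for $s<s'$, every element of $T_{x,d}(s)$ is at most every element of $T_{x,d}(s')$. Nonincreasing traces are defined likewise. These properties depend only on the line.

**Definition 2.1.** $T$ is *linewise monotone* if each of its traces is nondecreasing or nonincreasing. A line is *neutral* if the trace on it is a single constant.

To restrict $T$ to an affine subspace, we also restrict its values to the direction space. This preserves linewise monotonicity.

A point $x$ is *smooth* if $T$ is a single-valued $C^1$ map near $x$. We then write $F$ for this map and put
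$$q_x(u,v)=\tfrac12\big(\langle F'(x)u,v\rangle+\langle F'(x)v,u\rangle\big),\qquad q_x(v)=q_x(v,v).$$
A smooth point is *hyperbolic* if $q_x$ takes both signs and has rank at least three. Equivalently, $q_x$ is nondegenerate and indefinite on some three-dimensional subspace. Hyperbolic points form an open set.

If $T$ is linewise monotone, $x$ is smooth and $y^*\in T(y)$, then
$$q_x(y-x)\ne0\quad\Longrightarrow\quad q_x(y-x)\,\langle y^*-F(x),y-x\rangle>0. \tag{2.1}$$

The zeros of a quadratic form are called *isotropic*. For an indefinite form on $\mathbb R^n$, both signs occur near every isotropic vector. The isotropic vectors outside the kernel span $\mathbb R^n$ and are dense in the isotropic cone. If the rank is at least three, every nonempty relatively open part of this cone spans $\mathbb R^n$, since otherwise the form would have a linear factor.

**Definition 2.2.** A map $G:X\to X^*$ is *of hydrodynamic type* if
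$$G(x)=g+Ax+B(x,x),\qquad \langle B(x,x),x\rangle=0\quad\text{for all }x,$$
where $g\in X^*$, $A$ is bounded and linear, and $B$ is bounded, symmetric and bilinear.

For such a map put
$$K_x(v)=\langle G'(x)v,v\rangle=\langle Av,v\rangle-\langle B(v,v),x\rangle .$$
The form $K_x$ is affine in $x$, and $G_{x,v}$ is affine with slope $K_x(v)$. This gives the identity familiar from the energy method in fluid mechanics [7]:
$$\langle G(y)-G(x),y-x\rangle=K_x(y-x)=K_y(y-x). \tag{2.2}$$
The two sets
$$D_\pm=\{x\in X;\ \pm K_x(v)\ge0\ \text{ for all } v\in X\}$$
are closed and convex.

**Lemma 2.1.** *Let $F$ be continuous on an open convex set $U\subset\mathbb R^n$, with affine traces on all segments of $U$. Then $F$ is the restriction of a map of hydrodynamic type.*

*Proof.* Mollification preserves the hypothesis, and maps of hydrodynamic type form a finite-dimensional space. So we may assume that $F$ is $C^\infty$. We have $\langle F''(v,v),v\rangle=0$, hence $\langle F'''(a,v,v),v\rangle=0$ for all $a,v$. Differentiating $\langle F'''(v,v,v),v\rangle=0$ with respect to $v$ in the direction $a$ now gives $\langle F'''(v,v,v),a\rangle=0$. Thus $F'''=0$. □

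## 3. LINEWISE MONOTONE MULTIFUNCTIONS IN DIMENSION THREE

In this section $T$ is linewise monotone on $\mathbb R^3$ with nonempty values, $x$ is a hyperbolic point, and $w\neq0$ is isotropic for $q_x$.

Choose coordinates $\mathbb R\times\mathbb R^2$ in which $x=0$ and $w=(1,0)$. Identify $b\in\mathbb R^2$ with $(0,b)$, and put
$$p_s=(s,0),\qquad L=\{p_s;\ s\in\mathbb R\},\qquad \beta(b)=2q_x(w,b).$$
Since $q_x$ is nondegenerate, $\beta\ne0$.

A point $z=(a,b)\in\mathbb R^4$ represents the line $s\mapsto(s,a+sb)$. The lines through $p_s$ form the plane $P_s=\{a+sb=0\}$. Let $J=\{s;\ p_s\text{ is smooth}\}$. For $s\in J$, the function
$$h_s(a,b)=\langle F(s,a+sb),(1,b)\rangle$$
is $C^1$ near $0$ and *affine on $P_s$*. Its differential at $0$ is
$$dh_s(0)(a,b)=\langle F'(p_s)(a+sb),w\rangle+\langle F(p_s),b\rangle .$$
In particular,
$$\big(dh_s(0)-dh_0(0)\big)(0,b)=s\beta(b)+o(s). \tag{3.1}$$
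Below, $\varepsilon>0$ is fixed and sufficiently small.

### 3.1. Neutral Lines and Their Variations

**Lemma 3.1.** *The line $L$ is neutral. Near $0\in\mathbb R^4$, the neutral lines form the $C^1$ hypersurface $\mathcal N=\{h_\varepsilon=h_0\}$.*

*Proof.* The form $q_x$ takes both signs near $w$. By (2.1) and continuity, $h_s(0)=h_0(0)$ for all $s\in J$.

By (3.1), $d(h_\varepsilon-h_0)(0)$ does not vanish on $P_0$. Two different planes $P_s$ span $\mathbb R^4$, so this differential vanishes on at most one of them. For every other $s$, the function $h_\varepsilon-h_0$ takes both signs on $P_s$ arbitrarily near $0$. Thus $L$ is a limit of lines through $p_s$ with nondecreasing trace, and also of lines through $p_s$ with nonincreasing trace.

Let $p^*\in T(p_s)$. Comparing $\langle p^*,(1,b)\rangle$ with $h_0(a,b)$ on these lines and passing to the limit gives $\langle p^*,w\rangle=h_0(0)$. Monotonicity gives the same equality at the possible exceptional $s$. So $L$ is neutral.

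Now let $z=(a,b)$ be near $0$ with $h_\varepsilon(z)=h_0(z)$. By (2.1), $(1,b)$ is isotropic at the hyperbolic point $(0,a)$, so the line is neutral by the first part. The converse is clear. □

Since $d(h_\varepsilon-h_0)(0)$ is nonzero on $P_0$, the implicit function theorem also shows that *$w$ extends to a $C^1$ field of isotropic vectors near $x$*.

**Lemma 3.2.** *There are a linear form $\alpha$ on $\mathbb R^2$ and a continuous nondecreasing function $\psi$ on $J$, with $\psi(0)=0$ and $\psi'(0)=1$, such that*
$$dh_s(0)=dh_0(0)+\psi(s)k,\qquad k(a,b)=\alpha(a)+\beta(b). \tag{3.2}$$
*Moreover, for $s\in J$,*
$$\langle F(p_s),b\rangle=dh_0(0)(-sb,b)+\psi(s)(\beta-s\alpha)(b), \tag{3.3}$$
*and, if $\beta\neq s\alpha$,*
$$2q_{p_s}(w,b)=\psi'(s)(\beta-s\alpha)(b). \tag{3.4}$$

*Proof.* Since $h_s(0)$ is independent of $s$, the quotients $(h_s(rz)-h_s(0))/r$ are monotone in $s$ on any given finite subset of $J$, for small $r\ne0$. Hence the functions
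$$s\mapsto \big(dh_s(0)-dh_0(0)\big)z,\qquad z\in\mathbb R^4,$$
form a vector space of monotone functions vanishing at $0$.

Such a space has dimension at most one. Indeed, two independent members would be independent on a finite set containing $0$. A nontrivial combination would take equal values at the two extreme points of this set, and would therefore vanish on it. Together with (3.1), this proves (3.2).

Evaluating (3.2) at $(-sb,b)$ gives (3.3), which shows that $\psi$ is $C^1$ where $\beta\ne s\alpha$. To obtain (3.4), differentiate (3.3) and add (3.2) evaluated at $(b,0)$. □

**Lemma 3.3.** *The set $\mathbb R\setminus J$ is finite, and $\psi$ is the restriction of a rational function without real poles. If $\alpha$ and $\beta$ are dependent, then $\psi(s)=s$.*

*Proof.* If $\alpha,\beta$ are dependent, let $b(s)=b_0$ be a fixed nonzero vector of $\ker\beta$. Otherwise put $b(s)=b_0+sb_1$, where $(b_0,b_1)$ is the basis dual to $(\alpha,\beta)$. In both cases
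$$\tau(s)=(-sb(s),b(s))\in P_s\cap\ker k .$$

By an *expansion* we mean one of the form $a_0+a_1r+a_2r^2+o(r^2)$ as $r\to0$. We first construct $C^1$ functions $\kappa,c$ near $0\in\mathbb R^4$ with the following properties:

- $\mathcal N=\{\kappa=0\}$ and $d\kappa(0)=k$.
- $c=h_0$ on $\mathcal N$ and $dc(0)=dh_0(0)$.
- For every $s\in\mathbb R$, the functions $\kappa(r\tau(s))$ and $c(r\tau(s))$ have expansions, whose coefficients of $r^2$ are polynomials $Q_1(s)$ and $Q_0(s)$ respectively.

*Dependent case.* Take $c=h_0$ and $\kappa=(h_\varepsilon-h_0)/\psi(\varepsilon)$. Let $\{\sigma,\sigma'\}=\{0,\varepsilon\}$. The neutral lines through $p_{\sigma'}$ form a nondegenerate conic in $P_{\sigma'}$, which we parametrize as $r\tau(\sigma')+r^2\nu+o(r^2)$. The $C^1$ function $h_\sigma-h_{\sigma'}$ vanishes on this conic, so
$$(h_\sigma-h_{\sigma'})(r\tau(\sigma'))=-r^2\,d(h_\sigma-h_{\sigma'})(0)\nu+o(r^2).$$
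As $h_{\sigma'}$ is affine on $P_{\sigma'}$, the function $h_\sigma(r\tau(\sigma'))$ has an expansion.

Put $f_1(\rho)=\langle F(\sigma,\rho b_0),w\rangle$ and $f_2(\rho)=\langle F(\sigma,\rho b_0),b_0\rangle$. For every $s$,
$$h_\sigma(r\tau(s))=f_1(r(\sigma-s))+rf_2(r(\sigma-s)).$$
Since $f_2$ is differentiable, the choice $s=\sigma'$ shows that $f_1$ has an expansion. The same formula then gives the required expansions for all $s$. In this case $Q_0$ and $Q_1$ have degree at most two.

*Independent case.* Extend five distinct isotropic directions at $x$ to $C^1$ isotropic fields. Five points of a nondegenerate conic impose independent conditions on its equation. Hence some nonzero multiple $\hat q_p$ of $q_p$ is a $C^1$ function of $p$ near $x$.

Let $\widetilde{\mathcal N}\subset\mathbb R^5$ be the graph of $h_0$ over $\mathcal N$. It is a three-dimensional $C^1$ manifold. For small $\sigma$ and $(a,b)\in\mathcal N$, put $p=(\sigma,a+\sigma b)$. Choose a nonzero $e\in\mathbb R^2$, of class $C^1$ in $(a,b)$, with $\hat q_p((1,b),e)=0$. The neutral lines through $p$ give a curve in $\widetilde{\mathcal N}$ with tangent vector
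$$(-\sigma e,\ e,\ \langle F(p),e\rangle).$$
This is a $C^1$ tangent field. At $(a,b)=0$, its projection to $\mathbb R^4$ is a nonzero multiple of
$$\tau(\sigma)=(0,b_0)+\sigma(-b_0,b_1)+\sigma^2(-b_1,0).$$
The three coefficient vectors are independent, so three distinct values of $\sigma$ give a $C^1$ tangent frame.

Write $\widetilde{\mathcal N}$ as the graph of a map defined near $0$ in $\ker k$. The frame shows that the differential of this map is $C^1$. Thus $\mathcal N$ and $h_0|_{\mathcal N}$ are $C^2$. Take a $C^2$ defining function $\kappa$ with $d\kappa(0)=k$. Take a $C^2$ extension $c$ of $h_0|_{\mathcal N}$, and add a multiple of $\kappa$ to obtain $dc(0)=dh_0(0)$. Taylor's formula gives the third property.

*Conclusion.* We have $Q_1(0)\ne0$, because $\mathcal N\cap P_0$ is a nondegenerate conic and $k|_{P_0}\neq0$. Fix $s$ with $Q_1(s)\ne0$ and $\beta\ne s\alpha$. This excludes only finitely many values.

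Near $0$, the set $\mathcal N\cap P_s$ is a $C^1$ curve tangent to $\tau(s)$. It misses $r\tau(s)$ for small $r\ne0$, so it has three noncollinear points arbitrarily near $0$. These represent three neutral lines through $p_s$ with independent directions. By the implicit function theorem they extend to $C^1$ families $z_i(p)\in\mathcal N$ of lines through the points $p$ near $p_s$. Let $v_i(p)$ be their directions, with first coordinate $1$. Every $p^*\in T(p)$ satisfies
$$\langle p^*,v_i(p)\rangle=c(z_i(p)),\qquad i=1,2,3.$$
Therefore $T$ is single-valued and $C^1$ near $p_s$, that is, $s\in J$.

The $C^1$ function $h_s-c-\psi(s)\kappa$ vanishes on $\mathcal N$, and its differential at $0$ is zero. The distance from $r\tau(s)$ to $\mathcal N$ is $O(r^2)$, so the value of this function at $r\tau(s)$ is $o(r^2)$. Since $h_s$ is affine on $P_s$, we obtain
$$Q_0(s)+\psi(s)Q_1(s)=0 .$$
Thus $\psi$ is rational. Being monotone off a finite set, it has no real pole.

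In the dependent case, the reduced denominator of $\psi$ is constant or an irreducible quadratic. The second possibility gives equal finite limits at $\pm\infty$, which is impossible for a nonconstant monotone function. So $\psi$ is a monotone polynomial of degree at most two, and $\psi(s)=s$. □

### 3.2. Local Rigidity

The independent case needs one more argument. It rests on the elementary fact that a triangle of rigid bars is infinitesimally rigid.

**Proposition 3.4.** *In all cases, $\psi(s)=s$.*

*Proof.* Suppose that $\alpha,\beta$ are independent and that $\psi$ is not affine. Let $E_t$ be the plane spanned by $w$ and $b(t)$, and put $u_t(s)=\langle F(p_s),b(t)\rangle$. By (3.3), $u_t(s)-(t-s)\psi(s)$ is affine in $s$. Hence
$$u_t''(s)=\psi''(s)\,(t-\theta(s)),\qquad \theta(s)=s+\frac{2\psi'(s)}{\psi''(s)}.$$
The rational function $\theta$ is not constant. Indeed, if $\theta\equiv t$, then $(t-s)\psi(s)$ is affine, and the absence of a pole at $t$ makes $\psi$ constant.

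Choose an open interval $I$ near $0$ on which $p_s$ is hyperbolic and $\psi',\psi'',\theta'$ do not vanish. Since $\theta(s)\ne s$, we may shrink $I$ so that $\theta(I)\cap I=\emptyset$. For $s\in I$ and $t\in\theta(I)$, (3.4) gives
$$2q_{p_s}(w,b(t))=(t-s)\psi'(s)\ne0 .$$
So $E_t$ contains exactly one neutral line $L_{s,t}\ne L$ through $p_s$. It depends continuously on $s$.

For $t\in\theta(I)$, the function $u_t''$ has exactly one zero in $I$, and changes sign there. Fix $t_0\in\theta(I)$. The second divided difference of $u_{t_0}$ takes both signs, so its graph has three collinear points over some $s_1<s_2<s_3$ in $I$. By Rolle's theorem, the secant crosses the graph transversally at $s_3$. Consequently, for $(s,t)$ near $(s_2,t_0)$, the secant of $u_t$ over $s_1$ and $s$ meets the graph again over some $s'$ near $s_3$.

We claim that $L_{s_1,t}$ and $L_{s_2,t}$ are parallel for every $t$ near $t_0$. Suppose not, and fix such a $t$. For $s$ near $s_2$, the lines $L_{s_1,t}$ and $L_{s,t}$ meet at a point $y=y(s)\notin L$, which is continuous in $s$.

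Use the coordinates $\xi w+\eta b(t)$ in $E_t$, and write the secant as $\lambda+\mu\xi$. The field
$$R(\xi,\eta)=(h_0(0)-\mu\eta,\ \lambda+\mu\xi)$$
has constant traces. It agrees with the restriction of $T$ to $E_t$ at $p_{s_1}$, $p_s$ and $p_{s'}$. If $y^*\in T(y)$, then $y^*|_{E_t}-R(y)$ annihilates the directions of both neutral lines meeting at $y$, so it is zero. It follows that
$$\langle y^*-F(p_{s'}),y-p_{s'}\rangle=0.$$
By (2.1), $y\in L_{s',t}$. Thus three distinct neutral lines of $E_t$ pass through $y$. If $y$ is smooth, this forces $q_y|_{E_t}=0$.

Apply Lemmas 3.2 and 3.3 to the line $L_{s_1,t}$, with direction $v$. Off a finite subset of this line, the points $y$ are smooth and $q_y(v,w)$ is a rational function of $y$. This function is nonzero near $p_{s_1}$. Hence $y(s)$ takes only finitely many values, so it is a constant $(\xi,\eta)$ with $\eta\ne0$. Neutrality of $L_{s,t}$ now gives
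$$\eta\,u_t(s)=\langle y^*,y-p_s\rangle-h_0(0)(\xi-s)$$
for $s$ near $s_2$. Then $u_t$ is affine on an interval, a contradiction. The claim follows.

Letting $t$ vary, we find infinitely many isotropic directions common to $q_{p_{s_1}}$ and $q_{p_{s_2}}$. These nondegenerate ternary forms are therefore proportional. By (3.4), so are $\beta-s_1\alpha$ and $\beta-s_2\alpha$. This contradicts the independence of $\alpha$ and $\beta$. □

**Proposition 3.5.** *Near a hyperbolic point of $\mathbb R^3$, all traces of $T$ are affine.*

*Proof.* Work in a ball of hyperbolic points. By (3.3) and Proposition 3.4, $F$ is a polynomial of degree at most two along each isotropic line in the ball. Take three independent $C^1$ isotropic fields $w_i(p)$ of small norm. Then
$$F'(p)w_i(p)=\tfrac12\big(F(p+w_i(p))-F(p-w_i(p))\big).$$
The right side is $C^1$, so $F$ is $C^2$.

Put $C(v)=\langle F''(x)(v,v),v\rangle$. By (3.2), the function
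$$dh_s(0)(0,b)=s\langle F'(p_s)b,w\rangle+\langle F(p_s),b\rangle$$
is affine in $s$. Its coefficient of $s^2$ is $\frac12C'(w)b$, which must vanish. Also $C'(w)w=3C(w)=0$, since $L$ is neutral. Thus $C'(w)=0$ for every isotropic $w$.

On the projective line joining two isotropic directions, the cubic $C$ has two double zeros, so it vanishes identically. These lines cover an open set, and hence $C=0$. This holds at every hyperbolic point $x$. □

## 4. THE GLOBAL STRUCTURE AND VARIATIONAL INEQUALITIES

### 4.1. The Rigidity Theorem

**Theorem 4.1.** *Let $T$ be a linewise monotone multifunction on a Banach space $X$, with $T(x)\ne\emptyset$ for all $x$. Suppose that $T$ has a hyperbolic point $x_0$. Then there is a unique map $G$ of hydrodynamic type that agrees with $T$ near $x_0$, and*

- **i)** *$T(x)=\{G(x)\}$ for every $x\notin D_+\cup D_-$;*
- **ii)** *$T$ is monotone on $D_+$, and $-T$ is monotone on $D_-$;*
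- **iii)** *if $D_+\cap D_-\neq\emptyset$, then $T=G$ on $X$.*

*Conversely, let $G$ be of hydrodynamic type with $K\not\equiv0$. Then every continuous map satisfying* i) *and* ii) *is linewise monotone.*

*Proof. Step 1: construction of $G$.* Let $U$ be a ball of hyperbolic points around $x_0$. Let $x\in U$ and $q_x(v)\ne0$. Diagonalizing $q_x$ on a suitable finite-dimensional subspace, with $v$ as first basis vector, places $v$ in a three-dimensional subspace on which $q_x$ is nondegenerate and indefinite.

By Proposition 3.5, the continuous function $s\mapsto q_{x+sv}(v)$ is locally constant wherever it is nonzero. It is therefore constant on each chord of $U$. Lemma 2.1, applied to finite-dimensional sections, shows that $F|_U$ extends uniquely to a quadratic polynomial $G$ with $\langle B(v,v),v\rangle=0$. Its coefficients are bounded because $F$ is bounded near $x_0$.

Each of i)–iii) can be checked after restriction to finite-dimensional subspaces containing $x_0$, three directions witnessing its hyperbolicity, and the finitely many vectors under consideration. So assume that $X=\mathbb R^n$. Put
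$$W=X\setminus(D_+\cup D_-),\qquad Z=\operatorname{int}\{x;\ T(x)=\{G(x)\}\}.$$

We shall use the following removability property:

**(R)** If $T=G$ on an open set $O$ outside a proper algebraic subset of $X$, then $O\subset Z$.

Indeed, for $y\in O$ and a dense set of directions $d$, the line $y+\mathbb Rd$ meets the algebraic set in finitely many points. Monotonicity then forces $T_{y,d}(0)=\{\langle G(y),d\rangle\}$.

*Step 2: propagation.* We show that
$$y\in W,\quad x\in Z,\quad K_y(y-x)=0\quad\Longrightarrow\quad y\in Z. \tag{4.1}$$
Take a ball $O\subset Z$ around $x$. The form $K_y$ takes both signs on $y-O$. Thus $K_{y'}$ takes both signs on $y'-O$ for all $y'$ near $y$. For $y^*\in T(y')$ and $x'\in O$, (2.2) gives
$$\langle y^*-G(x'),y'-x'\rangle=K_{y'}(y'-x')+\langle y^*-G(y'),y'-x'\rangle .$$
By (2.1) and (2.2), the left side has the sign of $K_{y'}(y'-x')$ whenever the latter is nonzero. Continuity in $x'$ shows that $y^*-G(y')$ annihilates every isotropic vector of $K_{y'}$ in $y'-O$.

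If $K_{y'}$ has rank at least three, these vectors span $X$, and $y^*=G(y')$. The points of lower rank form an algebraic set not containing $x_0$. So (R) proves (4.1).

Now let $y\in W\cap\overline Z$. Choose a basis of isotropic vectors of $K_y$ outside its kernel, and extend them to smooth $K$-isotropic fields $w_1,\dots,w_n$. Define
$$z_0=y,\qquad z_i=z_{i-1}+s_iw_i(z_{i-1}).$$
The map $(s_1,\dots,s_n)\mapsto z_n$ is a local diffeomorphism at $0$. We can therefore arrange that $z_n\in Z$ and that all $z_i\in W$. Applying (4.1) backwards gives $y\in Z$. Thus $Z\cap W$ is open and closed in $W$, and it contains $x_0$.

*Step 3: $W$ is connected.* The set $X\setminus D_+$ is the union of the sets $\{x;\ K_x(v)<0\}$, each of which is empty, an open half-space, or $X$. If the union were disconnected, these half-spaces would have parallel boundaries, and $D_+$ would contain a hyperplane.

A nonnegative affine function on a hyperplane is constant there. We would thus have $K_x=K_0+\ell(x)S$, with $\ell\ne0$ linear and $S$ a quadratic form. The identity $K_v(v)=K_0(v)$ gives $S=0$. Then $K$ is constant and indefinite, so $D_+$ is empty, a contradiction. Hence $X\setminus D_+$ is connected, and likewise $X\setminus D_-$.

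The set $D_+\cap D_-=\{x;\ K_x=0\}$ is empty or an affine subspace of codimension at least three. Otherwise, in suitable coordinates, $K_x=x_1S_1+x_2S_2$ with $v_1S_1(v)+v_2S_2(v)=0$. This gives
$$K_x(v)=(x_1v_2-x_2v_1)\,m(v)$$
for a linear form $m$, contrary to the rank assumption at $x_0$.

The union of the connected open sets $X\setminus D_\pm$ is therefore simply connected. By the Mayer–Vietoris sequence, their intersection $W$ is connected. This proves i).

*Step 4: the sets $D_\pm$.* Suppose first that $D_+\cap D_-$ contains a point, say $0$. Then $K_x(x)=K_0(x)=0$ for all $x$. If $x\in\operatorname{int}D_+$, the affine function $y\mapsto K_y(x)$ is nonnegative near $x$ and vanishes at $x$. It vanishes identically, so $K_{x_0}(x)=0$. As $K_{x_0}\ne0$, the interior of $D_+$ must be empty. The same holds for $D_-$. Both sets then lie in hyperplanes, and (R) gives iii). In this case ii) follows from (2.2).

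Suppose next that $D_+\cap D_-=\emptyset$, and let $x,y\in D_+$. The directions of the lines contained in $D_+$ lie in a proper subspace $\Lambda$. Choose $u\notin\Lambda$ with $K_x(u)>0$ and $K_y(u)>0$, and put
$$z=\tfrac12(x+y)+ru .$$
For small $r>0$, the trace of $G$ has positive slope on the lines $xz$ and $yz$, and their directions are not in $\Lambda$. Each of these lines misses $D_-$ and contains a ray in $W$. By i), the trace of $T$ on each is nondecreasing. Adding the two resulting inequalities gives
$$\tfrac12\langle y^*-x^*,y-x\rangle+r\langle 2z^*-x^*-y^*,u\rangle\ge0$$
for $x^*\in T(x)$, $y^*\in T(y)$ and $z^*\in T(z)$. The numbers $\langle z^*,u\rangle$ remain bounded as $r\to0$, since they belong to one monotone trace with nonempty values. Hence $T$ is monotone on $D_+$. Applying this to $-T$ completes ii).

*Step 5: the converse.* Let $F$ be continuous and satisfy i) and ii). If $K_x(v)>0$, the line $x+\mathbb Rv$ misses $D_-$ and meets $D_+$ in a closed interval, possibly empty. The continuous trace $F_{x,v}$ is nondecreasing on this interval and on the complementary intervals, hence on $\mathbb R$. The case $K_x(v)<0$ is symmetric. The pairs $(x,v)$ with $K_x(v)\ne0$ are dense, so every remaining trace is a pointwise limit of monotone functions. □

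The following examples in $\mathbb R^3$ show the limits of the theorem.

**Example 4.1** (rank two). For any nondecreasing function $h$, the map $F(x)=(h(x_2),0,0)$ has the monotone traces $v_1h(x_2+sv_2)$. With $h=\exp$, the form $q_x$ is everywhere indefinite of rank two, and $F$ is not a polynomial on any open set.

**Example 4.2** (a half-space). Let $f(x)=(1+x_2x_3)/x_1$ for $x_1>0$. On each line, $f$ is quadratic, or is an affine function plus a multiple of $1/x_1$. So $\nabla f$, given empty values elsewhere, is linewise monotone. At $(1,0,0)$ its form is $2v_1^2+2v_2v_3$, yet $\nabla f$ is nowhere locally polynomial.

**Example 4.3** (freedom inside $D_+$). For $G(x)=x+(x_2x_3,\ x_1x_3,\ -2x_1x_2)$ we have
$$K_x(v)=|v|^2-x_1v_2v_3-x_2v_1v_3+2x_3v_1v_2 .$$
The point $(0,0,2)$ is hyperbolic, while $K_x$ is positive definite near $0$. By the converse in Theorem 4.1, every sufficiently $C^1$-small perturbation of $G$ supported near $0$ is linewise monotone. The exceptional sets in i) therefore cannot be omitted.

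### 4.2. Subdifferentials and Minty Equilibria

For subdifferentials, the quadratic term and the exceptional sets both disappear. It is enough that a potential exist near one point.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, suppose that $T$ is the derivative of a function near $x_0$. Then $T$ is single-valued and affine on $X$.*

*Proof.* The operator $G'(x)$ is symmetric near $x_0$, so the trilinear form $\langle B(u,v),d\rangle$ is symmetric. It vanishes on the diagonal, whence $B=0$. Thus $K$ is constant and indefinite, and $D_\pm=\emptyset$. □

As in [4], a point $\bar x$ is a Minty equilibrium of $F$ on $X$ if
$$\text{(D)}\qquad \langle F(x),x-\bar x\rangle\ge0\quad\text{for all }x\in X .$$

**Corollary 4.3.** *Let $F:X\to X^*$ be continuous and linewise monotone, with a hyperbolic point. For $\bar x\in X$, the following are equivalent:*

- **i)** *$\bar x$ satisfies* (D).
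- **ii)** *$\bar x\in D_+$ and $F(\bar x)=0$.*

*Proof.* Condition (D) and continuity give $F(\bar x)=0$. Suppose that $K_{\bar x}(v)<0$ for some $v$. After a small change of $v$, the line $\bar x+\mathbb Rv$ is not contained in $D_-$. It misses $D_+$, so $F=G$ on one of its rays. The trace $F_{\bar x,v}$ is then nonincreasing, nonconstant, and zero at $0$. This contradicts (D).

Conversely, assume ii). If $K_{\bar x}\neq0$, the directions with $K_{\bar x}(v)>0$ are dense. Their traces are nondecreasing by Step 5, and (D) follows by continuity. If $K_{\bar x}=0$, then $F=G$ by Theorem 4.1 iii), and (2.2) gives equality in (D). □

For these maps, the global Minty problem is thus a monotone equation on a convex set, and that set is determined by the first two derivatives of $F$ at a single hyperbolic point.
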